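\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\WF}{\mathit{WF}}
\newcommand{\Fit}{\mathit{Fit}}
\newcommand{\lfp}{\mathit{lfp}}
\newcommand{\nt}{\mathit{not}~}
\newcommand{\IF}{~\mbox{:-}~}
\newcommand{\mt}[1]{\mathtt{#1}}

\begin{document}

\title{On the Number of Unfounded Sets\\ Needed by the Well-Founded Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The well-founded semantics alternates Fitting's inferences with the detection of unfounded sets.
We ask how often unfounded sets must be detected when a finite normal program may be rewritten with new predicates, but without new function symbols, and its lowest predicates (its floor) are supplied by an arbitrary structure.
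For two-valued floors the answer is once: a single rewriting, with one positively recursive clause, serves all such floors, finite or infinite.
We characterize the two-valued floors over which even this step can be avoided, and show that it cannot always be delegated to a stratified program.
In contrast, there is a signed program of three clauses for which no ordinal bounds the number of steps, if the rewriting must preserve the signing on the floor or must be correct for three-valued floors.
\end{abstract}

\section{Introduction}

An unfounded set is a set of atoms that can only be supported by each other.
Making such atoms false is what the well-founded semantics (Van Gelder et al.\ 1991) adds to the semantics of Fitting (1985), and several works have examined whether the addition matters.
Van Gelder (1993) showed that over finite structures it does not extend fixedpoint logic.
Wallace (1993) removed the need for it by adding a counter, built from function symbols.
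Schlipf (1995) showed that the two semantics have the same expressive power over infinite Herbrand universes, but that over other infinite structures the well-founded semantics is stronger.

Maher (2021) isolates the addition as an operator $\Z$, which computes circular unfounded sets and is interleaved with Fitting's operator.
He considers programs that rest on a \emph{floor} of predicates evaluated beforehand, possibly outside the program.
His first theorem dispenses with $\Z$ above the floor, for the positive part of a predicate, when there is a signing and no negatively signed predicate below it is positively recursive.
His second shows that a signed program needs only one part, positive or negative, of each predicate.

This suggests a question that, to our knowledge, has not been asked.
\emph{If a program may be rewritten, how many applications of $\Z$ does it need, and can they all be moved into the floor?}
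Schlipf's separation says that the number is not always zero, and the definition of the semantics gives no bound at all, even among the ordinals.
We consider finite normal programs, and rewritings that add predicates but no function symbols, so that they cannot manufacture a counter by enlarging the domain.

We show that over two-valued floors one application suffices, with one rewriting for all floors (Theorem~\ref{thm:one}).
The application serves only to evaluate a reachability predicate, and above that predicate every program can be put in the form required by Maher's first theorem.
We then determine the two-valued floors over which no application is needed (Theorem~\ref{thm:zero}).
This places Schlipf's equivalence and his separation under one criterion.
We also strengthen the separation: there is a structure over which Fitting's semantics remains weaker even when it is given any stratified program as its floor (Theorem~\ref{thm:strat}).
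Finally, our rewriting reads both parts of the floor predicates, and this is unavoidable.
For a signed program of three clauses, no ordinal bounds the number of applications needed by a rewriting that keeps the signing on the floor, or that allows three-valued floors (Theorem~\ref{thm:signed}).
So the savings offered by Maher's two theorems cannot, in general, be had together.

Section~\ref{sec:prelim} fixes the definitions.
Section~\ref{sec:clocks} builds a counter from the program's own ground clauses, and Section~\ref{sec:results} contains the four theorems.
Proofs of two known lemmas, in the form we use, are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Programs, Floors and Signings}

A \emph{program} is a finite set of clauses $a \IF b_1,\dots,b_i,\nt c_1,\dots,\nt c_j$.
Its predicates are either \emph{floor} predicates, which occur in no head, or \emph{defined} predicates.
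A \emph{floor} $\A$ consists of a nonempty domain $A$ and an interpretation of finitely many function symbols and floor predicates.
Floors are two-valued unless we say otherwise.
Ground atoms have their arguments in $A$, and ground clauses are obtained by assigning elements of $A$ to the variables and evaluating the terms.
All programs considered over $\A$ use only its function symbols and floor predicates.

The \emph{dependency graph} has a positive (negative) edge from $p$ to $q$ if $q$ occurs in a positive (negative) body literal of a clause for $p$.
A program is \emph{tight} if no cycle consists of positive edges, and \emph{stratified} if no cycle contains a negative edge.
A \emph{signing} (Kunen 1989) assigns $+1$ or $-1$ to predicates, so that positive edges join equal signs and negative edges join opposite signs.

\subsection{Semantics of Programs}

Fix a program $P$ and a floor $\A$, possibly three-valued.
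An interpretation $J$ is a consistent set of ground literals on the defined predicates; floor literals always take their values from $\A$.
The \emph{positive part} of $p$ is the set of tuples for which $p$ is true.

Fitting's operator $\Phi$ makes an atom true if one of its ground clauses has a true body, and false if each has a false body literal.
A set $X$ of defined atoms is \emph{unfounded} wrt $J$ if each ground clause with head in $X$ has a false body literal or a positive body atom in $X$.
It is \emph{circular} if, in addition, each of its atoms has a clause with no false body literal.
The greatest unfounded set is $\U(J)$, and the greatest circular one is $\Z(J)$.
An atom lies outside $\U(J)$ iff it has a finite derivation by ground clauses none of whose body literals is false in $J$.
The operator $\W$ infers the same true atoms as $\Phi$ and makes $\U(J)$ false.
The least fixedpoints of $\Phi$ and $\W$ are written $\Fit(P,\A)$ and $\WF(P,\A)$.
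They coincide for tight programs (Maher 2021).
Both can be computed in layers: a lower part of the program that does not mention the remaining defined predicates can be evaluated first and used as a floor (Schlipf 1995).

To count applications of $\Z$ we define the \emph{rounds} of $P$ over $\A$:
\[
J_0=\Fit(P,\A),\quad
J_{\alpha+1}=\lfp(\Phi,\,J_\alpha\cup\neg\Z(J_\alpha)),\quad
J_\lambda=\lfp\Bigl(\Phi,\bigcup_{\alpha<\lambda}J_\alpha\Bigr),
\]
where $\lambda$ is a limit ordinal and $\lfp(\Phi,X)$ is the least fixedpoint containing $X$.
If $J$ is a fixedpoint of $\Phi$, then $\Z(J)$ consists of the atoms of $\U(J)$ that are not already false.
So $\U$ may replace $\Z$ in this definition.
It follows that the rounds are well defined and contained in $\WF(P,\A)$, and that $J_\alpha=\WF(P,\A)$ when $\Z(J_\alpha)=\emptyset$.
Since $\Phi$ and $\U$ are monotonic, no other interleaving with the same number of applications infers more.\footnote{$\Z$ itself is not monotonic: for $p \IF p$ we have $\Z(\emptyset)=\{p\}$ and $\Z(\{\nt p\})=\emptyset$.}

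Over two-valued floors we also use the alternating fixedpoint (Van Gelder 1993).
For a set $X$ of defined atoms, consider the ground clauses whose floor literals are true and whose negated defined atoms are outside $X$.
Let $\Gamma_\ell(X)$ be the set of atoms derived by these clauses in at most $\ell$ steps, for $\ell\le\omega$.
Order pairs $(T,V)$ by increasing $T$ and decreasing $V$.
The least solution of
\begin{equation}\label{eq:alt}
T=\Gamma_\ell(V),\qquad V=\Gamma_\ell(T)
\end{equation}
for $\ell=\omega$ consists of the true atoms and the non-false atoms of $\WF(P,\A)$.

\subsection{First-Order Definitions}

A \emph{system} has one definition $q(\vec x)\leftarrow\varphi_q(\vec x)$ for each of finitely many predicates, where $\varphi_q$ is a first-order formula, with equality, over these predicates and the floor.
Evaluation in Kleene's three-valued logic gives a monotonic operator, and the \emph{value} of the system is its least fixedpoint.
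A system is \emph{positive} if its predicates occur only positively.
Its true atoms are then generated by the usual two-valued stages, and the resulting relations are called \emph{inductive} (Moschovakis 1974); we allow no parameters.
If the domain has at least two elements, a positive system can be merged, stage for stage, into a single definition, by tagging tuples with equality patterns.

\begin{lemma}\label{lem:sys}
Every system can be translated into a tight program whose Fitting semantics, over every floor, agrees with the value of the system.
No atom of the system becomes true earlier in the iteration of $\Phi$ than in that of the system.
Conversely, for every program, the true and false atoms at each step of the iteration of $\Phi$ form the corresponding stage of a positive system.
\end{lemma}

Thus the positive parts obtainable under Fitting's semantics are the inductive relations.
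The next lemma is a three-valued form of stage comparison (Moschovakis 1974); compare Flum et al.\ (2000).

\begin{lemma}\label{lem:sep}
Let $b$ and $c$ be predicates of equal arity in a positive system.
There is a system with a predicate that, over every floor, is true on $b\setminus c$ and false on $c\setminus b$.
\end{lemma}

\section{Clocks}\label{sec:clocks}

A \emph{clock} is a set $\mt{tick}$ of tuples with a level function $y\mapsto|y|$ onto $\{1,\dots,N\}$ or onto the positive integers, together with the relation
$\mt{next}=\{(y,z)\mid |z|=|y|+1\}$ on ticks.
Its \emph{length} is $N$ or $\omega$, respectively.
In this section $x,y,z$ stand for tuples.

Any first-order formula $\theta(x;S)$, positive in $S$ or not, has a clock.
Put $S_0=\emptyset$ and $S_{n+1}=S_n\cup\{x\mid\theta(x;S_n)\}$.
The ticks are the members of $S_\omega=\bigcup_n S_n$, and $|y|$ is the least $n$ with $y\in S_n$.
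Fitting's semantics can generate these ticks, as in the simulation of inflationary by positive induction (Gurevich and Shelah 1986).
What it may be unable to do is to conclude that the other tuples are not ticks.

\begin{lemma}\label{lem:clock}
For every $\theta$ there is a program $C_\theta$ whose only positive cycle is a loop on $\mt{tick}$, arising from one clause, such that over every floor the round $J_1$ is two-valued on $\mt{tick}$ and $\mt{next}$ and defines the clock of $\theta$.
If this clock is infinite, then some positive system has infinitely many distinct stages.
\end{lemma}

\begin{proof}
Replace $\theta$ by $S(x)\vee\theta$, and let $\mt{first}(x)$ abbreviate $\theta(x;\emptyset)$.
Put $\theta$ in negation normal form, replace the literals $S(u)$ and $\neg S(u)$ by $\mt{in}(u,y)$ and $\mt{out}(u,y)$, and conjoin $\mt{in}(y,y)$.
Call the result $\theta^+(x,y)$, and obtain $\theta^-(x,y)$ from $\neg\theta$ in the same way.
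Consider the positive system
\begin{align*}
\mt{in}(x,z)&\leftarrow(\mt{first}(z)\wedge\mt{first}(x))\vee\exists y\,(\mt{succ}(y,z)\wedge\theta^+(x,y))\\
\mt{out}(x,z)&\leftarrow(\mt{first}(z)\wedge\neg\mt{first}(x))\vee\exists y\,(\mt{succ}(y,z)\wedge\theta^-(x,y))\\
\mt{succ}(y,z)&\leftarrow\mt{out}(z,y)\wedge\theta^+(z,y)\\
\mt{skip}(y,z)&\leftarrow\mt{in}(z,y)\vee\theta^-(z,y).
\end{align*}
The intended meaning of $\mt{in}(x,z)$ is that $z$ is a tick and $x\in S_{|z|}$, and that of $\mt{out}(x,z)$ is that $z$ is a tick and $x\notin S_{|z|}$.
Then $\theta^+(x,y)$ and $\theta^-(x,y)$ say that $y$ is a tick and that $x$ is, respectively is not, in $S_{|y|+1}$.
Hence $\mt{succ}$ is the successor relation of the clock, and $\mt{skip}(y,z)$ says that $y$ is a tick and $\mt{succ}(y,z)$ fails.
These relations form a fixedpoint, and by induction on levels all their tuples are derived.
So they form the least fixedpoint.
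By the same induction, $\mt{out}(x,z)$ and $\mt{in}(x,z)$ are not derived before stage $|z|$, which proves the last claim.

By Lemmas~\ref{lem:sep} and~\ref{lem:sys}, a tight program defines $\mt{first}$ and a predicate $\mt{step}$ that is true on $\mt{succ}$ and false on $\mt{skip}$.
Let $C_\theta$ consist of this program and
\begin{align*}
\mt{tick}(z)&\IF\mt{first}(z).\\
\mt{tick}(z)&\IF\mt{tick}(y),\ \mt{step}(y,z).\\
\mt{next}(y,z)&\IF\mt{tick}(y),\ \mt{step}(y,z).
\end{align*}
In $J_0$, $\mt{tick}$ is true on $S_\omega$.
The set $\{\mt{tick}(z)\mid z\notin S_\omega\}$ is unfounded wrt $J_0$.
Indeed, for such $z$ the atom $\mt{first}(z)$ is false, and for each $y$ either $y\in S_\omega$ and $\mt{step}(y,z)$ is false, or $\mt{tick}(y)$ is in the set.
So $J_1$ gives $\mt{tick}$, and hence $\mt{next}$, the required values.
\end{proof}

Let $P$ have $m\ge1$ clauses.
A clock of length $N$ is \emph{sufficient} for $P$ over $\A$ if the least solution of (\ref{eq:alt}) for $\ell=mN$ is the same as for $\ell=\omega$.
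Infinite clocks are always sufficient.
However, an infinite floor need not have a definable infinite clock.

The way out is to try to sort the ground clauses into finitely many classes that behave alike.
If the attempt never ends, it is itself an infinite clock.
If it ends, it has lasted as long as any derivation needs.
Ordering the classes of a refinement is an idea of Abiteboul and Vianu (1995) and Dawar et al.\ (1995), who use it on finite structures.

\begin{lemma}\label{lem:suff}
For every program $P$ there is a formula $\theta_P$ whose clock is sufficient for $P$ over every floor.
\end{lemma}

\begin{proof}
Let the variables of $P$ be among $v_1,\dots,v_k$, with $k\ge1$.
For an atom $b$ of $P$ and $a\in A^k$, write $b[a]$ for the ground instance, and let $h_r$ be the head of clause $r$.
We maintain a linearly ordered finite partition of $A^k$, starting from a single block.
The \emph{tests} of a partition are the following subsets of $A^k$:
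\begin{itemize}
\item $\{a\mid b[a]\text{ is true}\}$, for each floor atom $b$ of $P$;
\item $\{a\mid b[a]=h_r[d]\text{ for some }d\in D\}$, for each defined body atom $b$, clause $r$ and block $D$.
\end{itemize}
If some test cuts some block $C$, choose the first such pair, using a fixed order on the indices $b,r$, then the order on $D$, then the order on $C$.
Replace $C$ by its parts inside and outside the test, in that order.

Represent the partition by the relation $S$ that holds of $(a,a')$ when $a=a'$ or the block of $a$ precedes that of $a'$.
A split only adds pairs to $S$.
The added pairs are first-order definable from $S$, since blocks can be named by their members.
Let $\theta_P$ define the diagonal when $S$ is empty, and the added pairs otherwise.
Then $S_n$ has $n$ blocks for as long as the process runs.
If it runs forever, the clock is infinite and we are done.
Otherwise the length $N$ of the clock is the final number of blocks, and every test is a union of blocks.

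In this case call a set $X$ of defined atoms \emph{regular} if $\{a\mid b[a]\in X\}$ is a union of blocks for every defined body atom $b$.
The empty set and the set of all atoms are regular, and regular sets are closed under arbitrary unions and intersections.
By the second kind of test, $\{h_r[d]\mid d\in D\}$ is regular for every block $D$.

Let $X$ be regular.
By induction on $j$, the assignments under which a clause fires at step $j$ of the computation of $\Gamma_\omega(X)$ form a union of blocks, and $\Gamma_j(X)$ is regular.
These sets of assignments increase with $j$, and there are $mN$ pairs of a clause and a block.
So $\Gamma_\omega(X)=\Gamma_{mN}(X)$, and this set is regular.
The iteration that produces the least solution of (\ref{eq:alt}) therefore meets only regular sets, and is the same for $\ell=mN$ as for $\ell=\omega$.
\end{proof}

With a sufficient clock in the floor, positive recursion can be removed by counting its steps.
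This is Wallace's (1993) tightening, with the clock in place of the natural numbers.

\begin{lemma}\label{lem:top}
Let $P$ be a program, and fix the length of the tuples used as ticks.
There is a tight program $Q$, with additional floor predicates $\mt{tick}$ and $\mt{next}$, such that whenever these form a clock sufficient for $P$ over $\A$, the Fitting semantics of $Q$ agrees with $\WF(P,\A)$ on the predicates of $P$.
\end{lemma}

\begin{proof}
For a clause $r$ of the form $p(\vec t_r)\IF B_r$, let $B_r^j(y)$ be the conjunction of its body literals with each positive defined atom $q(\vec t)$ replaced by $q^j(\vec t,y)$.
Let $Q$ be the translation of the system that contains, for each defined predicate $p$ and $1\le j\le m$,
\begin{align*}
p^0(\vec x,y)&\leftarrow\exists y'\,(\mt{next}(y',y)\wedge p^m(\vec x,y'))\\
p^j(\vec x,y)&\leftarrow\mt{tick}(y)\wedge\textstyle\bigvee_{r\text{ for }p}\exists\vec v\,(\vec x=\vec t_r\wedge B_r^{j-1}(y))\\
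p(\vec x)&\leftarrow\exists y\;p^m(\vec x,y).
\end{align*}
Take a fixedpoint of the system, and let $T$ and $V$ be its true and its non-false atoms of $P$.
If $y$ is not a tick, $p^j(\vec a,y)$ is false.
If it is, put $\ell=m(|y|-1)+j$.
By induction on $(|y|,j)$, the atom $p^j(\vec a,y)$ is true iff $p(\vec a)\in\Gamma_\ell(V)$, and is non-false iff $p(\vec a)\in\Gamma_\ell(T)$.
Hence $(T,V)$ solves (\ref{eq:alt}) for $\ell=mN$, where $N$ is the length of the clock.
Conversely, these equivalences extend any solution with $T\subseteq V$ to a fixedpoint.
So the least fixedpoint restricts to the least solution, which is $\WF(P,\A)$ by sufficiency.
\end{proof}

\section{Results}\label{sec:results}

We can now reduce all the rounds of a program to one.

\begin{theorem}\label{thm:one}
From any program $P$ one can compute a program $P'$, with the same floor predicates and no new function symbols, such that:
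\begin{enumerate}
\item the only positive cycle of $P'$ is the loop arising from a clause
$\mt{tick}(z)\IF\mt{tick}(y),\mt{step}(y,z)$;
\item over every two-valued floor $\A$, $\WF(P',\A)$ agrees with $\WF(P,\A)$ on the predicates of $P$;
\item over every two-valued floor $\A$,
\[
\WF(P',\A)=\lfp(\Phi,\,J_0\cup\neg\Z(J_0)),\quad\text{where }J_0=\Fit(P',\A).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P'=C_{\theta_P}\cup Q$, with $Q$ from Lemma~\ref{lem:top} and the auxiliary predicates kept apart.
Part 1 holds because $Q$ is tight and $C_{\theta_P}$ does not depend on $Q$.
Part 2 follows by evaluating $C_{\theta_P}$ first and applying Lemmas~\ref{lem:clock}, \ref{lem:suff} and~\ref{lem:top}.

For part 3, the proof of Lemma~\ref{lem:clock} applies within $P'$, so $\mt{tick}$ is two-valued in $J_1$.
Every atom of $\Z(J_1)$ has a clause with a positive body atom in $\Z(J_1)$.
By part 1, a nonempty $\Z(J_1)$ would therefore contain a $\mt{tick}$-atom.
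That atom is not false in $J_1$, so it is true in $J_1$.
But it is false in $J_2\supseteq J_1$, which is impossible.
Hence $\Z(J_1)=\emptyset$ and $J_1=\WF(P',\A)$.
\end{proof}

The program $Q$ can be given a signing by making two copies of each of its defined predicates, with positive literals staying in the same copy and negative literals changing copy (Drabent and Martelli 1991).
This preserves tightness and Fitting's semantics.
So, with $C_{\theta_P}$ counted as part of the floor, the hypotheses of Maher's first theorem can always be met.
The rewriting raises arities, and we make no claim that it speeds up evaluation.

We next ask when the remaining application of $\Z$ is needed.
Call a floor \emph{bounded} if every positive system reaches its fixedpoint at a finite stage, and \emph{compact} if every positive system reaches it by stage $\omega$.
By Lemma~\ref{lem:sys}, it is equivalent to ask this of the iteration of $\Phi$ for every program.
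(Unboundedness is the analogue, for one structure, of McColm's proficiency; see Bhaskar and Kruckman 2017.)

\begin{theorem}\label{thm:zero}
Let $\A$ be a two-valued floor. The following are equivalent.
\begin{enumerate}
\item For every program $P$ there is a tight program whose Fitting semantics over $\A$ agrees with $\WF(P,\A)$ on the predicates of $P$.
\item Every positive part defined over $\A$ under the well-founded semantics is defined by some program under Fitting's semantics.
\item $\A$ is bounded, or $\A$ is not compact.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly 1 implies 2.

For 2 implies 3, suppose $\A$ is compact and not bounded.
Then $A$ is infinite, and some single positive definition $S(x)\leftarrow\varphi(x;S)$ has $S_n\ne S_\omega$ for all finite $n$.
By Lemma~\ref{lem:clock}, the complement of $S_\omega$ is a positive part under the well-founded semantics.
Suppose it were inductive, defined by $S'$.
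Combine the two systems and add $\mt{done}\leftarrow\forall x\,(S(x)\vee S'(x))$.
Then $\mt{done}$ is in the least fixedpoint but in no finite stage, contrary to compactness.

For 3 implies 1, by Lemma~\ref{lem:top} it is enough to find a sufficient clock that a tight program defines with two truth values.
If $\A$ is bounded, the clock of $\theta_P$ is finite, by Lemma~\ref{lem:clock}.
It is then first-order definable, and Lemma~\ref{lem:sys} applies.

If $\A$ is not compact, there is a positive $\varphi(x;S)$ and a tuple $z_0\notin S_\omega$ with $\varphi(z_0;S_\omega)$.
The clock of $\varphi$ is infinite.
Using the relations in the proof of Lemma~\ref{lem:clock}, put
\[
E_{y,z}=\{x\mid\exists x'\,(\mt{succ}(x,x')\wedge\mt{out}(y,x')\wedge\mt{out}(z,x'))\}.
\]
This is the set of ticks $x$ with $|x|+1<\min(|y|,|z|)$, where non-ticks have level $\infty$.
We claim that
\[
y\notin S_\omega\quad\text{iff}\quad\exists z\,(\neg\varphi(z;\emptyset)\wedge\varphi(z;E_{y,z})).
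\]
If $y\notin S_\omega$, take $z=z_0$, for which $E_{y,z}=S_\omega$.
Suppose $y\in S_\omega$ and $z$ is a witness, and let $n=\min(|y|,|z|)$.
As $E_{y,z}$ cannot be empty, $n\ge3$ and $E_{y,z}=S_{n-2}$.
But then $|z|\le n-1$, a contradiction.

The right side of the claim is positive in $\mt{succ}$ and $\mt{out}$.
So both $S_\omega$ and its complement are inductive.
Lemmas~\ref{lem:sep} and~\ref{lem:sys} give a tight two-valued definition of $\mt{tick}$, and $\mt{next}$ is defined from it as before.
\end{proof}

Thus unfounded sets add expressive power exactly when Fitting's operator sometimes needs $\omega$ steps and never needs more.
An infinite Herbrand universe over our finite signature is not compact, because ``every element is a term'' is first derived after stage $\omega$.
This recovers Schlipf's equivalence.
The ordered field of reals is not compact either, because of ``every element is below some natural number''.
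The field of complex numbers is $\omega$-saturated, hence compact, and it is not bounded.
So unfounded sets can be eliminated from constraint programs over the reals, but not from those over the complex numbers.

The clock also shows that the complexity of the well-founded semantics has a gap.

\begin{corollary}\label{cor:gap}
Let $\A$ be a two-valued floor.
The problem of deciding, given $P$ and a proposition $p$, whether $p\in\WF(P,\A)$ is decidable relative to the first-order theory of $\A$ if $\A$ is bounded, and is $\Pi^1_1$-hard otherwise.
\end{corollary}

\begin{proof}
If $\A$ is bounded, the refinement in Lemma~\ref{lem:suff} stops.
The iteration of (\ref{eq:alt}) with $\ell=mN$ then stops too, since after its first step it meets only sets of heads of unions of blocks.
All stages of both processes have computable first-order definitions, and the theory tells us when they stop.

Otherwise some $C_\varphi$ defines an infinite clock.
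Two ticks have the same level iff they have a common successor, so the clock interprets the natural numbers with successor.
Addition, multiplication and their complements are inductive on that structure, and hence so is every $\Pi^1_1$ set, by Kleene's theorem (see Moschovakis 1974).
Translate the definition of a $\Pi^1_1$-complete set by Lemma~\ref{lem:sys}, place it above $C_\varphi$, and query it at a given level.
\end{proof}

The floor $C_{\theta_P}$ in Theorem~\ref{thm:one} is not stratified, whereas the floor in Maher's application is, as is the bottom of Dung's (1992) bottom-stratified programs.
A stratified floor would remove the familiar difference between the two semantics, the complement of transitive closure.
We now show that it is not enough.
The example uses a game, as does Kolaitis's (1991) separation of stratified programs from fixedpoint logic, but here \emph{every} stratified program must become trivial.

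\begin{theorem}\label{thm:strat}
There is a countable two-valued floor $\M$, with one ternary relation, that is compact and not bounded, and over which stratified programs define only first-order definable relations.
Consequently, some positive part defined over $\M$ under the well-founded semantics is not defined under Fitting's semantics by any program, over any expansion of $\M$ by a stratified program.
\end{theorem}

\begin{proof}
A \emph{labelled structure} is a set with a ternary relation $R$ and labels $\lambda(x)$ and $\mu(x,y)$ in $\mathbb N\cup\{\infty\}$, on all elements and ordered pairs, such that
\begin{equation}\label{eq:lab}
\lambda(x)\le\mu(x,y),\qquad R(x,y,z)\ \Rightarrow\ \lambda(z)+1\le\mu(x,y).
\end{equation}
There are countably many finite labelled structures, up to isomorphism.
They are closed under substructures, and they can be amalgamated by giving new pairs the label $\infty$ and adding no triples.
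By Fra\"iss\'e's theorem (see Hodges 1993) there is a countable labelled structure $M$ with the \emph{extension property}: every finite labelled extension of a finite, possibly empty, substructure of $M$ is realized in $M$.
Let $\M=(M,R)$, without the labels.

The extension property and (\ref{eq:lab}) give, for finite $n$,
\begin{align*}
\lambda(x)\le n&\iff\exists y\ \mu(x,y)\le n,\\
\mu(x,y)\le n&\iff\forall z\,(R(x,y,z)\rightarrow\lambda(z)<n).
\end{align*}
By induction on $n$, all these conditions are first-order definable in $\M$.
Moreover, stage $n$ of
\[
\mt{win}(x)\leftarrow\exists y\,\forall z\,(R(x,y,z)\rightarrow\mt{win}(z))
\]
is $\{x\mid\lambda(x)<n\}$.
All labels occur, so $\M$ is not bounded.

The \emph{$r$-type} of a tuple records its equalities, its $R$-triples, and the values $\min(\lambda,r)$ and $\min(\mu,r)$ on it.
A relation is \emph{$r$-invariant} if membership depends only on the $r$-type.
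There are finitely many $r$-types of each length, so $r$-invariant relations are first-order definable.

We claim that if $\vec a$ and $\vec b$ have the same $(r+1)$-type, then for every tuple $\vec c$, of any length, there is $\vec d$ such that $\vec a\vec c$ and $\vec b\vec d$ have the same $r$-type.
We may assume that the elements of $\vec c$ are distinct and not in $\vec a$.
Extend $\vec b$ by new elements $\vec d$, copying $R$ from $\vec a\vec c$.
Put $\lambda(d_i)=\min(\lambda(c_i),r)$.
Give a pair that contains a new element the label of its original if that is below $r$, and $\infty$ otherwise.
We check the instances of (\ref{eq:lab}) that involve a new element, according to the pair $(x,y)$.
\begin{itemize}
\item If its original has label below $r$, all labels in the condition are unchanged.
\item If not, and the pair contains a new element, its label is $\infty$.
\item In the remaining case the pair lies in $\vec b$ and $z$ is new. Either the label of the original pair is $r$, and it is unchanged while that of $z$ has not increased, or $\mu(x,y)\ge r+1\ge\lambda(z)+1$.
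\end{itemize}
The extension property now proves the claim.

By the claim, every first-order definable relation is $r$-invariant for some $r$.
Next consider one stratum of a stratified program, and suppose the relations below it are $r$-invariant.
A derivation of $q(\vec a)$ mentions finitely many further elements $\vec c$.
The claim turns it into a derivation of $q(\vec b)$, for any $\vec b$ of the same $(r+1)$-type.
So the stratum defines $(r+1)$-invariant relations.
By induction on strata, stratified programs define only first-order definable relations.

For compactness, fix a positive system.
We show, by induction on positive formulas in negation normal form, that a formula true at stage $\omega$ is true at a finite stage.
Only $\forall z\,\psi(\vec a,z)$ needs an argument.
Suppose $\psi(\vec a,z_n)$ fails at stage $n$, for each $n$.
Pass to a subsequence along which, for each $r$, the $r$-type of $(\vec a,z_n)$ is eventually constant.
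The limiting labels satisfy (\ref{eq:lab}), so some $z\in M$ gives $(\vec a,z)$ all these eventual types.
For fixed $j$, the relation defined by $\psi$ at stage $j$ is first-order, hence $r$-invariant for some $r$, and it excludes $(\vec a,z_n)$ for $n\ge j$.
So it excludes $(\vec a,z)$.
By the induction hypothesis, $\psi(\vec a,z)$ fails at stage $\omega$, as required.

Finally, an expansion by first-order definable relations has no new inductive relations, so the last statement follows from Theorem~\ref{thm:zero}.
Its proof shows that the complement of $\mt{win}$ is an example.
\end{proof}

It remains to consider signings.
If a signing covers the floor, then only one part of each floor predicate is consulted, which is the saving in Maher's second theorem.
The refinement in Lemma~\ref{lem:suff} consults both parts, and it needs the floor to be two-valued.
Let $P_0$ be the program
\begin{align*}
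\mt{good}(X)&\IF\mt{fork}(X,Y,Z),\ \mt{good}(Y),\ \mt{good}(Z).\\
\mt{good}(X)&\IF\mt{mark}(X,Y),\ \nt\mt{bad}(Y).\\
\mt{bad}(X)&\IF\nt\mt{good}(X).
\end{align*}
Its floor predicates are $\mt{fork}$ and $\mt{mark}$.
It has a signing $s$ that gives $+1$ to $\mt{bad}$ and $-1$ to the other predicates.
Say that a program $P'$ is \emph{sound} over a floor if its positive part of $\mt{bad}$ is contained in that of $P_0$, under the well-founded semantics.
The pumping argument below is in the tradition of Rabin's (1970) work on weakly definable tree languages.

\begin{theorem}\label{thm:signed}
Let $P'$ be a function-free program with floor predicates $\mt{fork}$ and $\mt{mark}$. Suppose that either
\begin{enumerate}
\item[(a)] $P'$ is sound over every two-valued floor, and has a signing on all its predicates that agrees with $s$ on $\mt{bad}$, $\mt{fork}$ and $\mt{mark}$; or
\item[(b)] $P'$ is sound over every three-valued floor.
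\end{enumerate}
Then for every ordinal $\alpha$ there is a floor $\B$, two-valued in case (a), and an element $b$ such that $\mt{bad}(b)\in\WF(P_0,\B)$ but $\mt{bad}(b)$ is not in the round $J_\alpha$ of $P'$ over $\B$.
\end{theorem}

\begin{proof}
We describe floors by listing the atoms that are \emph{present}.
These are true in case (a) and unknown in case (b), and all other floor atoms are false.
In case (a), the \emph{relevant} literals are the atoms of sign $+1$ and the negations of atoms of sign $-1$.
In case (b) all literals are relevant.
In both cases, if the head of a clause is relevant then so are its body literals, and if the negation of the head is relevant then so are the complements of its body literals.
Let $k\ge1$ bound the arities and the number of variables in a clause of $P'$.

\smallskip\noindent\emph{The floor $\B$.}
Each element $x$ has a rank $\rho(x)$, which is an ordinal $\le\omega\alpha$ or is $\infty$, and each rank has infinitely many elements.
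The atom $\mt{fork}(x,y,z)$ is present iff $\min(\rho(y),\rho(z))\le\rho(x)$.
The atom $\mt{mark}(x,y)$ is present iff $\rho(y)<\rho(x)$ or $\rho(x)=\infty$.
For $P_0$, once $\mt{bad}$ is true at all ranks below an ordinal $\beta$, the set $\{\mt{good}(x)\mid\rho(x)\le\beta\}$ is unfounded.
So $\mt{bad}(x)\in\WF(P_0,\B)$ whenever $\rho(x)\ne\infty$.

\smallskip\noindent\emph{A second floor $\A$.}
It consists of a tree and infinitely many isolated elements.
A \emph{segment} of \emph{epoch} $e$ is a complete binary tree of height $k(n_e+1)$, where $n_e$ is specified below.
The atom $\mt{fork}(x,y,z)$ is present for each inner node $x$ with left and right children $y,z$.
Each leaf $x$ of the segment has one child $y$, the root of a segment of epoch $e+1$, and $\mt{mark}(x,y)$ is present.
The tree begins with a segment of epoch 0, with root $o$.

For $P_0$, as long as no $\mt{bad}$-atom on the tree is true and no $\mt{good}$-atom on it is false, every $\mt{good}$-atom on it has a finite derivation with no false literal.
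By induction on the iteration of $\W$, this remains so.
Hence $\mt{bad}(o)\notin\WF(P_0,\A)$.
Let $W=\WF(P',\A)$.
By soundness, $\mt{bad}(o)\notin W$.

\smallskip\noindent\emph{Patterns.}
A \emph{position} is a pair $(L,v)$, where $L\notin W$ is a relevant defined literal over $\A$, and $v$ is a node with no argument of $L$ strictly below it.
Its \emph{pattern} records the predicate and polarity of $L$, the equalities among its arguments, and a colour for each argument.
The colour is the epoch of the argument if it lies on the path from $o$ to $v$ (inclusive), ``off'' if it is another node, and ``isolated'' otherwise.
Let $n_e$ be the number of conceivable patterns with epochs at most $e$.
This depends only on $P'$ and $e$, so the definition of $\A$ is not circular.

Let $G_e(t)$ be the set of patterns of positions $(L,v)$ in which $v$ lies in a segment of epoch $e$, at depth at most $kt$ within it.
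These sets increase with $t$, so $G_e(t_e)=G_e(t_e+1)$ for some $t_e\le n_e$.
Call this set $G_e$.

Let $v$ have epoch $e$, and let $\gamma$ be a sequence of ordinals $\omega\alpha\ge\gamma_0>\dots>\gamma_e$.
Let $f$ be an injection into $\B$ from a finite set of elements of $\A$, none strictly below $v$.
We say $f$ \emph{follows} $(v,\gamma)$ if it sends nodes of epoch $i$ on the path to $v$ to rank $\gamma_i$, and all other nodes to rank $\infty$.
Isolated elements may be sent anywhere.
If $v$ is replaced by a descendant $v'$ and $\gamma$ is prolonged accordingly, then $f$ still follows the new pair, and it can be extended to any finite set with no element strictly below $v'$.

Such an $f$ preserves present atoms.
This is clear if the first argument is off the path.
If it is on the path, it is not $v$, so one of its children is on the path too, and that child has the same rank for $\mt{fork}$ and a smaller rank for $\mt{mark}$.
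It follows that
\begin{quote}
$(*)$ if a relevant floor literal $K$ on the domain of $f$ is not true in $\A$, then $f(K)$ is not true in $\B$.
\end{quote}
For negative $K$ this is the preservation just shown.
Positive $K$ are relevant only in case (b), where no floor atom is true.

A literal over $\B$ is \emph{$\beta$-protected} if it is $f(L)$ for a position $(L,v)$, with $v$ of some epoch $e$ and with pattern in $G_e$, and some $f$ following a pair $(v,\gamma)$ with $\gamma_e\ge\omega\beta$.
Positions with the same pattern and epoch have the same images.
So we may always assume that $v$ has depth at most $kt_e$ in its segment.
Let $J$ be an interpretation over $\B$ that contains no $\beta$-protected literal.

\smallskip\noindent\emph{$\Phi(J)$ contains no $\beta$-protected literal.}
Let $f(L)$ be $\beta$-protected, as above.
Suppose first that $L$ is an atom, and take any ground clause over $\B$ with head $f(L)$.
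Extend $f$ by sending fresh isolated elements to the remaining elements of this clause.
The clause is then the image of a ground clause over $\A$ with head $L$.
As $L\notin W$, some body literal $K$ of that clause is not true in $W$.
If $K$ is a floor literal, $f(K)$ is not true, by $(*)$.
Otherwise $(K,v)$ is a position with pattern in $G_e$, so $f(K)\notin J$.
Hence $f(L)\notin\Phi(J)$.

Now suppose $L$ is $\nt a$.
Since $a$ is not false in $W$, it has a ground clause with no body literal false in $W$.
The clause has at most $k$ elements, and $v$ has $2^k>k$ descendants at distance $k$ in its segment.
So one of them, $v'$, has no element of the clause below it.
Extend $f$ to the clause, following $(v',\gamma)$.
Let $K$ be the complement of a body literal.
It is relevant and not true in $W$.
Either $(*)$ applies to it, or $(K,v')$ is a position with pattern in $G_e(t_e+1)=G_e$.
In both cases $f(K)$ is not true in $J$.
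So the image of the clause has no false body literal, and $f(L)\notin\Phi(J)$.

\smallskip\noindent\emph{$\neg\U(J)$ contains no $(\beta+1)$-protected literal.}
Let $f(\nt a)$ be $(\beta+1)$-protected, so that $\gamma_e\ge\omega\beta+\omega$.
Since $a\notin\U(W)$, it has a finite derivation with no literal false in $W$.
Choose $v'$ below $v$ that is the root of a segment, of epoch $e'$, and is deeper than every node in the derivation.
Prolong $\gamma$ to epoch $e'$ with ordinals from the interval $[\omega\beta,\omega\beta+\omega)$, and extend $f$ to the derivation.
Working down from $a$, the complement $K$ of every body literal in the derivation is relevant.
Either $(*)$ applies to $K$, or $(K,v')$ is a position with pattern in $G_{e'}(0)\subseteq G_{e'}$, and then $f(K)$ is $\beta$-protected.
So the image of the derivation has no literal false in $J$, and $f(a)\notin\U(J)$.

\smallskip
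A $\beta$-protected literal is also $\beta'$-protected for $\beta'<\beta$.
So, by transfinite induction using the two facts just proved, $J_\beta$ contains no $\beta$-protected literal.
Finally, $(\mt{bad}(o),o)$ is a position with pattern in $G_0$.
Taking $\gamma_0=\omega\alpha$ shows that $\mt{bad}(b)$ is $\alpha$-protected for any $b$ of rank $\omega\alpha$.
Hence $\mt{bad}(b)\notin J_\alpha$.
\end{proof}

Thus $P_0$ has a rewriting that needs one application of $\Z$ over all two-valued floors.
But every rewriting that keeps its signing needs arbitrarily many, even if we ask only for the positive part of $\mt{bad}$.
Case (b) shows that Theorem~\ref{thm:one} does not extend to three-valued floors.

We have not determined how large the arity of $\mt{tick}$ must be in Theorem~\ref{thm:one}.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
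\item Abiteboul, S. and Vianu, V. 1995. Computing with first-order logic. \emph{J. Comput. Syst. Sci.} 50, 309--335.
\item Bhaskar, S. and Kruckman, A. 2017. Tameness in least fixed-point logic and McColm's conjecture. arXiv:1708.00148.
\item Dawar, A., Lindell, S., and Weinstein, S. 1995. Infinitary logic and inductive definability over finite structures. \emph{Inf. Comput.} 119, 160--175.
\item Drabent, W. and Martelli, M. 1991. Strict completion of logic programs. \emph{New Gener. Comput.} 9, 69--80.
\item Dung, P. M. 1992. On the relations between stable and well-founded semantics of logic programs. \emph{Theor. Comput. Sci.} 105, 7--25.
\item Fitting, M. 1985. A Kripke-Kleene semantics for logic programs. \emph{J. Log. Program.} 2, 295--312.
\item Flum, J., Kubierschky, M., and Lud\"ascher, B. 2000. Games and total Datalog$^\neg$ queries. \emph{Theor. Comput. Sci.} 239, 257--276.
\item Gurevich, Y. and Shelah, S. 1986. Fixed-point extensions of first-order logic. \emph{Ann. Pure Appl. Logic} 32, 265--280.
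\item Hodges, W. 1993. \emph{Model Theory}. Cambridge University Press.
\item Kolaitis, P. G. 1991. The expressive power of stratified logic programs. \emph{Inf. Comput.} 90, 50--66.
\item Kunen, K. 1989. Signed data dependencies in logic programs. \emph{J. Log. Program.} 7, 231--245.
\item Maher, M. J. 2021. On signings and the well-founded semantics. arXiv preprint, February 2021.
\item Moschovakis, Y. N. 1974. \emph{Elementary Induction on Abstract Structures}. North-Holland.
\item Rabin, M. O. 1970. Weakly definable relations and special automata. In \emph{Mathematical Logic and Foundations of Set Theory}. North-Holland, 1--23.
\item Schlipf, J. S. 1995. The expressive powers of the logic programming semantics. \emph{J. Comput. Syst. Sci.} 51, 64--86. Preliminary version in PODS 1990.
\item Van Gelder, A. 1993. The alternating fixpoint of logic programs with negation. \emph{J. Comput. Syst. Sci.} 47, 185--221.
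\item Van Gelder, A., Ross, K. A., and Schlipf, J. S. 1991. The well-founded semantics for general logic programs. \emph{J. ACM} 38, 620--650.
\item Wallace, M. 1993. Tight, consistent, and computable completions for unrestricted logic programs. \emph{J. Log. Program.} 15, 243--273.
\end{list}

\appendix
\section{Proofs of the Known Lemmas}

Lemma~\ref{lem:sys} is the familiar correspondence between Fitting's semantics and positive induction; see Van Gelder (1993) and Schlipf (1995).

\begin{proof}[Proof of Lemma~\ref{lem:sys}]
Write the formulas of the system with $\neg$, $\wedge$ and $\exists$.
For each subformula $\psi$ introduce a predicate $t_\psi$ on its free variables.
Omitting arguments, the clauses are
\[
q\IF t_{\varphi_q}.\qquad
t_{\neg\psi}\IF\nt t_\psi.\qquad
t_{\psi\wedge\chi}\IF t_\psi,\,t_\chi.\qquad
t_{\exists y\psi}\IF t_\psi.
\]
For atomic $\psi$ use $t_\psi\IF\nt f_\psi$ and $f_\psi\IF\nt\psi$, with equality defined by $\mt{eq}(X,X)$.
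Positive edges lead only from a predicate to its formula, or from a formula to a proper subformula, so the program is tight.

In a fixedpoint of $\Phi$, each $t_\psi$ has the three-valued value of $\psi$.
Hence the fixedpoints of $\Phi$ and of the system correspond, in an order-preserving way.
Extend each step of the iteration of the system to the auxiliary predicates by evaluating the subformulas.
Then $\Phi$ maps each extended step into the next, which gives the statement about speed.

For the converse, use one predicate for the true part and one for the false part of each defined predicate.
The conditions ``some ground clause has a true body'' and ``every ground clause has a false body literal'' are first-order and positive in these predicates.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
For a ground atom $g$ of the positive system, let $\|g\|$ be the least $\alpha$ such that $g$ is in stage $\alpha+1$, or $\infty$ if there is none.
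Let $\varphi_g$ be the instance of the formula that defines $g$.
Introduce one predicate for each ordered pair of predicates, and write its ground atoms as $\mt{le}(g,g')$.
Define $\mt{le}(g,g')$ by $\varphi_g$, with every defined atom $h$ replaced by $\neg\mt{le}(g',h)$.

We show, by induction on $\alpha=\min(\|g\|,\|g'\|)<\infty$, that $\mt{le}(g,g')$ is true if $\|g\|\le\|g'\|$ and false otherwise.
Suppose $\|g\|=\alpha\le\|g'\|$.
By the induction hypothesis, $\neg\mt{le}(g',h)$ is true whenever $\|h\|<\alpha$.
These atoms $h$ make $\varphi_g$ true, so $\mt{le}(g,g')$ is true.
Suppose instead $\|g'\|=\alpha<\|g\|$.
By the first case, $\neg\mt{le}(g',h)$ is false whenever $\|h\|\ge\alpha$.
The remaining atoms do not make $\varphi_g$ true, so by positivity $\mt{le}(g,g')$ is false.

The required predicate is $\mt{le}(b(\vec x),c(\vec x))$.
\end{proof}

\end{document}
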